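\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\begin{document}

\title{Equivalence of Centralized and Distributed Self-Triggered Consensus under Finitely Many Random Switching Modes and Bounded Stale Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In structure-based self-triggered consensus, agents choose their update times from the coupling weights alone. We study networks that switch among finitely many modes. Each mode is a finite list of directed topologies drawn at random, and the choice of mode may depend on the whole past. We prove that the distributed algorithm converges almost surely under all such switching if and only if the centralized, synchronous algorithm does. Two conditions are imposed on the updates. The in-degree integrated between two updates is at most a constant less than one. The stale weight, which is the total weight given after an instant to data sampled before it, is bounded in conditional mean. The equivalence needs no connectivity assumption, dwell time, lower bound on the weights, or bound on the duration of delays. In particular, the algorithm converges under these two conditions when the weights per time slot are bounded and their conditional expectation is the sum of a cut-balanced part and a rooted part with uniform ratios. An example shows that the second condition cannot be dropped. For deterministic switching without transmission delays, we characterize the finite families of topologies for which the first condition suffices.
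\end{abstract}

\section{Introduction}

Consensus protocols \cite{OSM} are a basic tool in the coordination of multiagent systems. Since agents cannot communicate continuously, many event-triggered and self-triggered versions have been designed \cite{DFJ,NGC}. They all raise the same question: if a network converges when its agents act together on current data, does it still converge when each agent samples at its own times?

Liu, Lu, Jiao and Chen \cite{LLJC} proposed a rule that makes no use of the states. An agent with in-degree $l_{ii}$ waits between $\delta/l_{ii}$ and $(1-\delta)/l_{ii}$ before its next update. They proved consensus for a centralized and a distributed algorithm, on fixed graphs with a spanning tree and on random graphs whose expectation, or conditional expectation, has a spanning tree with uniformly positive weights. They also argued that such algorithms are discrete in nature.

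Two restrictions are built into that analysis, and into the related work \cite{BT,XW,LAJ}. First, all agents work on comparable time scales, so that a sample is outdated by a bounded number of updates. Second, the network is connected uniformly in time. Together these bound the number of steps in which information crosses the network. They exclude links that fade, networks that split into clusters, and agents that slow down without limit.

Much more is known when current data are available. Convergence holds under cut-balance \cite{HT}, under cut-balance over time intervals \cite{MH}, and under cut-balance in conditional expectation \cite{TL}. Consensus holds for arc-balanced weights with a persistent spanning tree \cite{SJ}. Arbitrary switching in discrete time is the subject of the theory of convergent matrix products \cite{DL,EKN,VEB}. For delayed data, the closest results that we know are those of Proskurnikov and Calafiore \cite{PC}, who treat bounded delays under an aperiodic connectivity condition or pairwise reciprocity.

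In this paper we answer the question above without assuming any particular graph structure. The network switches among finitely many random modes, chosen by a scheduler that sees the past. Theorem~\ref{thmMain} states that the distributed algorithm converges almost surely under all such switching exactly when the centralized one does. We keep the upper bound of \cite{LLJC} on the update intervals, in integrated form, and add a bound on the weight given to stale data. The thresholds in these two conditions do not depend on the topologies, and the second can be arbitrarily large. Thus a convergence theorem for a finite family of modes needs to be proved only in its synchronous, undelayed form.

Corollary~\ref{corBalanced} joins the spanning tree condition of \cite{LLJC} and the balance conditions of \cite{HT,MH,TL} in one statement that allows asynchronous sampling and delays. We also show that the in-degree rule alone can destroy convergence. Theorem~\ref{thmIndegree} determines when this happens, for deterministic switching without transmission delays.

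The proof extracts a finite tree of lower bounds from the centralized algorithm, and then shows that the distributed algorithm dominates a mixture of paths in this tree. Induction on the set of matrices in use is familiar from the theory of convergent products \cite{VEB}. The idea of replacing long stretches of a product by limits, in order to bound entries from below, appears in work on probabilistic automata \cite{FGO}. Our removal of self delays is a continuous-time version of the transformation in \cite{LLJC}.

Section~\ref{secPre} fixes notation. Section~\ref{secAlg} treats the centralized and distributed algorithms, Section~\ref{secEx} gives an example, and Section~\ref{secCon} concludes. The Appendix analyzes the underlying delayed system.

\section{Preliminaries}\label{secPre}

There are $n\ge2$ agents. Inequalities between vectors or matrices are entrywise, $\one$ is the vector of ones, and $e_i$ is the $i$th unit vector. We use the maximum norm and its induced matrix norm. The smallest row sum of a nonnegative matrix $V$ is denoted by $\mu(V)$.

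A weight matrix $[a_{ij}]$ is nonnegative with zero diagonal. If $a_{ij}>0$, there is a link with \emph{sender} $j$ and \emph{receiver} $i$. The Laplacian has entries $l_{ij}=-a_{ij}$ for $i\ne j$ and $l_{ii}=\sum_j a_{ij}$. A spanning tree carries information from a root to every agent. For $K\ge1$, a weight matrix is \emph{$K$-cut-balanced} if
\[
\sum_{i\in \mathcal S,\,j\notin \mathcal S}a_{ij}\le K\sum_{i\in \mathcal S,\,j\notin \mathcal S}a_{ji}
\quad\text{for every set $\mathcal S$ of agents.}
\]
It is \emph{$K$-rooted} if it is zero, or has a spanning tree whose weights are all at least $K^{-1}\max_{i,j}a_{ij}$.

A finite set of matrices has \emph{left convergent products}, or is \emph{LCP}, if $A_k\cdots A_1$ converges for every sequence $A_1,A_2,\dots$ from the set. We use the following published results.

\begin{enumerate}
\item A finite set is LCP if, for some norm $|\cdot|$, each member $A$ satisfies $|Ax|<|x|$ whenever $Ax\ne x$ \cite{EKN}.
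\item If a finite system of linear equations and inequalities is solvable, the distance from any point to its solution set is at most a constant times the largest violation at that point. The constant does not depend on the right-hand sides (Hoffman's bound \cite{Hoffman}).
\item Let $\{\mathcal F_p\}$ be a filtration generating $\mathcal F_\infty$. If $Y$ is bounded and $\mathcal F_\infty$-measurable, then $\E\{Y|\mathcal F_p\}\to Y$ almost surely (L\'evy's theorem). Events $\Omega_p\in\mathcal F_{p+1}$ occur infinitely often, almost surely on the event $\sum_p\mathbb P\{\Omega_p|\mathcal F_p\}=\infty$ (the conditional Borel--Cantelli lemma). See \cite{Durrett}.
\end{enumerate}

\section{Self-Triggered Consensus Algorithm}\label{secAlg}

The network has $m$ \emph{modes}. Mode $r$ is a list of Laplacians $L_{r1},\dots,L_{rs_r}$, regarded as equally likely outcomes. For example, the outcomes may be the links of a graph, or the patterns of link failures. For a set $J$ of modes, put
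\[
N_J=\{v\in\mathbb R^n:\ L_{r\ell}v=0\text{ for all $r\in J$ and all $\ell$}\}.
\]
Let $l_{\max}=\max_{r,\ell,i}[L_{r\ell}]_{ii}$, and fix $h>0$ with $hl_{\max}\le1$. The matrices $A_{r\ell}=I-hL_{r\ell}$ are then stochastic.

\subsection{Centralized Approach}

If all agents update at the times $kh$, the sampled states obey
\begin{equation}\label{eqCentral}
x(k+1)=A_{r_k\ell_k}x(k).
\end{equation}
A \emph{scheduler} chooses $r_k$ as a function of the earlier outcomes. Given the past, $\ell_k$ is uniform on $\{1,\dots,s_{r_k}\}$. We call \eqref{eqCentral} \emph{convergent} if $x(k)$ converges almost surely for every initial state and every scheduler. The limit need not be a consensus. If all $s_r=1$, this is the LCP property.

We first show that convergence has a finite witness. Mode $r$ is called \emph{active} at an $n\times n$ matrix $V$ if $L_{r\ell}V\ne0$ for some $\ell$.

\begin{definition}
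Let $J$ be a set of modes and let $X\ge0$ be an $n\times n$ matrix. A \emph{$J$-tree for $X$} is a finite tree with root $o$ and a matrix $V_\alpha\ge0$ at each node $\alpha$, such that $V_o\le X$. A node $\alpha$ has one child $\alpha r\ell$ for each $r\in J$ active at $V_\alpha$ and each $\ell$, and
\[
V_{\alpha r\ell}\le A_{r\ell}V_\alpha .
\]
For a $\{1,\dots,m\}$-tree for $I$, define from the leaves upward
\begin{equation}\label{eqValue}
\phi(\alpha)=\min\Big\{\mu(V_\alpha),\ \min_{r\text{ active at }V_\alpha}\frac1{s_r}\sum_\ell\phi(\alpha r\ell)\Big\}.
\end{equation}
Such a tree is a \emph{certificate} if $\phi(o)>0$.
\end{definition}

A tree follows the matrix products of \eqref{eqCentral}, but may round them down so that some modes become inactive. In a \emph{play}, a scheduler starts at the root and, at each node, either stops or chooses an active mode $r\in J$. In the latter case it moves to $\alpha r\ell$ with $\ell$ uniform. Thus $\phi(o)$ is the least expected value of $\mu$ at the end of a play.

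\begin{theorem}\label{thmCert}
If $hl_{\max}\le1$ and \eqref{eqCentral} is convergent, then a certificate exists.
\end{theorem}

The proof needs a uniform version of convergence. Fix a nonempty ordered set $J$ of modes, and consider schedulers that use only $J$. A \emph{round} is completed when the modes of $J$ have been chosen in their order, with arbitrary choices in between. Let $\tau_N\le\infty$ be the number of steps needed for $N$ rounds. Let $X_k$ solve \eqref{eqCentral} with matrix initial value $X$, and let $d(X)$ be the distance from $X$ to the matrices with columns in $N_J$. Define
\[
g_N(X)=\sup\E\big\{d(X_{\tau_N})\ind{\tau_N<\infty}\big\},
\]
where the supremum is over these schedulers.

\begin{lemma}\label{lemUniform}
If \eqref{eqCentral} is convergent, then $g_N(X)\to0$ whenever $\|X\|\le1$.
\end{lemma}

\begin{proof}
The function $d$ is $1$-Lipschitz and does not increase along $X_k$. Hence the $g_N$ are $1$-Lipschitz and $0\le g_{N+1}\le g_N\le d$. They therefore converge uniformly on the unit ball to some $g$. Conditioning on the first round and letting $N\to\infty$ gives
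\[
g(X)\le\sup\E\big\{g(X_{\tau_1})\ind{\tau_1<\infty}\big\}.
\]
Given $\epsilon>0$, use in round $j$ a scheduler that attains this supremum for the current matrix up to $\epsilon2^{-j}$. The combined scheduler satisfies
\[
\E\big\{d(X_{\tau_N})\ind{\tau_N<\infty}\big\}\ge
\E\big\{g(X_{\tau_N})\ind{\tau_N<\infty}\big\}\ge g(X)-\epsilon
\]
for all $N$. Under it, $X_k$ converges almost surely. On the event that all $\tau_N$ are finite, the conditional Borel--Cantelli lemma shows that each $A_{r\ell}$, $r\in J$, is almost surely applied infinitely often. The limit is then fixed by all these matrices, so $d(X_{\tau_N})\to0$. Dominated convergence yields $g(X)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmCert}]
Define the \emph{loss} at the root to be $\|X-V_o\|$, and the loss at $\alpha r\ell$ to be $\|A_{r\ell}V_\alpha-V_{\alpha r\ell}\|$. The matrix at any node differs from the corresponding unrounded product by at most the total loss on the path to that node.

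We claim that for every $J$, every $\epsilon>0$ and every $X\ge0$ with $\|X\|\le1$, there is a $J$-tree for $X$ in which every play has expected total loss at most $\epsilon$. For $J=\emptyset$, take the single node $X$. Suppose that the claim holds for the proper subsets of $J$.

For $Y\ge0$, the constraints $0\le Y'\le Y$ and $L_{r\ell}Y'=0$, $r\in J$, have the solution $Y'=0$. By Hoffman's bound, they have a solution with
\begin{equation}\label{eqHoffman}
\|Y-Y'\|\le H\,d(Y),
\end{equation}
where $H$ does not depend on $Y$.

List the modes of $J$ cyclically as $r_1,r_2,\dots$, and build the tree in $N|J|$ stages. Stage $j$ starts from a matrix $Y$, with $Y=X$ for $j=1$. It consists of a $(J\setminus\{r_j\})$-tree for $Y$ with expected loss at most $\epsilon'$. At each of its nodes $\alpha$ where $r_j$ is active, and for each $\ell$, attach a copy of stage $j+1$ started from $A_{r_j\ell}V_\alpha$. After the last stage, attach instead the leaf $Y'$ of \eqref{eqHoffman}, with $Y=A_{r_j\ell}V_\alpha$. The result is a finite $J$-tree.

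The part of a play inside one stage is a play in the tree of that stage. A play that completes all stages has completed $N$ rounds. Hence its expected total loss is at most
\[
(1+H)N|J|\epsilon'+Hg_N(X).
\]
Choose $N$ by Lemma~\ref{lemUniform}, and then choose $\epsilon'$. This proves the claim.

Now take all modes, $X=I$ and $\epsilon=1/2$. Unrounded products are stochastic, so $\mu(V_\alpha)$ is at least one minus the total loss. Therefore $\phi(o)\ge1/2$.
\end{proof}

\subsection{Distributed Approach}

Let $a_{ij}(t)$ be locally integrable weights with Laplacian $L(t)$. Agent $i$ updates at times $0=t_i^0<t_i^1<\cdots$ with no finite accumulation point. If there is a last update, the next update time is taken to be $\infty$. The algorithm is
\begin{equation}\label{eqDistributed}
\dot x_i(t)=\sum_{j}a_{ij}(t)\big[x_j(\sigma_{ij}(t))-x_i(t_i^k)\big],\qquad t\in[t_i^k,t_i^{k+1}).
\end{equation}
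The measurable \emph{time stamp} $\sigma_{ij}(t)\le t$ is an update time of agent $j$. If it is always the latest one, as in \cite{LLJC}, there are \emph{no transmission delays}. In general, messages may be late, lost or out of order. The \emph{stale weight} at time $T$ is
\[
S(T)=\sum_{i,j}\int_T^\infty a_{ij}(t)\ind{\sigma_{ij}(t)<T}\,dt .
\]

For the analysis only, time is divided into \emph{slots} by possibly random instants $0=T_0<T_1<\cdots$ tending to infinity. A filtration $\{\mathcal F_p\}$ describes the past. The constants $M$, $\delta$ and $B$ below are deterministic.

\begin{assumption}\label{assSwitch}
We have $L(t)=\sum_{r,\ell}w_{r\ell}(t)L_{r\ell}$ with $w_{r\ell}\ge0$. The integrals $u_{r\ell}(p)=\int_{T_p}^{T_{p+1}}w_{r\ell}(t)\,dt$ are $\mathcal F_{p+1}$-measurable, they satisfy $\sum_{r,\ell}u_{r\ell}(p)\le M$, and $\E\{u_{r\ell}(p)|\mathcal F_p\}$ does not depend on $\ell$.
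\end{assumption}

Thus the modes may be mixed in any proportions, chosen from the past, provided that no outcome of a mode is favored on average.

\begin{assumption}\label{assUpdate}\leavevmode
\begin{enumerate}
\item[(i)] For some $\delta\in(0,1)$, $\int_{t_i^k}^{t_i^{k+1}}l_{ii}(t)\,dt\le1-\delta$ for all $i$ and $k$.
\item[(ii)] For some $B<\infty$, there are $\mathcal F_\infty$-measurable $\beta_p$ with $S(T_p)\le\beta_p$ and $\E\{\beta_p|\mathcal F_p\}\le B$ for all $p$.
\end{enumerate}
\end{assumption}

\begin{remark}
If $\int_{\sigma_{ij}(t)}^ta_{ij}\le B_0$ for all $i,j,t$, then (ii) holds with $\beta_p=n^2B_0$. In this case the update times and delays may even depend on the future. Without transmission delays, both conditions hold if agent $j$ updates whenever the integral of $l_{jj}+\sum_ia_{ij}$ since its last update reaches $1-\delta$. This rule uses only the weights of the links at $j$. When these are bounded, it gives a positive lower bound on the update intervals.
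\end{remark}

Let $J_\infty=\{r:\sum_{p,\ell}u_{r\ell}(p)=\infty\}$ be the random set of \emph{persistent} modes.

\begin{theorem}\label{thmMain}
For a finite family of modes and $hl_{\max}<1$, the following are equivalent.
\begin{enumerate}
\item[(a)] The centralized algorithm \eqref{eqCentral} is convergent.
\item[(b)] A certificate exists.
\item[(c)] The distributed algorithm \eqref{eqDistributed} converges almost surely, from every initial state, whenever Assumptions~\ref{assSwitch} and~\ref{assUpdate} hold.
\end{enumerate}
In this case the limit in (c) lies almost surely in $N_{J_\infty}$. In particular, it is a consensus whenever the union of the graphs of the persistent modes has a spanning tree.
\end{theorem}

We first remove the self delays from \eqref{eqDistributed}.

\begin{lemma}\label{lemTransform}
Under Assumption~\ref{assUpdate}(i), there are gains $\gamma_i(t)\in[1,1/\delta]$ and a solution of
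\begin{equation}\label{eqTransformed}
\dot y_i(t)=\gamma_i(t)\sum_ja_{ij}(t)\big[y_j(\sigma_{ij}(t))-y_i(t)\big]
\end{equation}
such that $y_i(t_i^k)=x_i(t_i^k)$ at all update times. If $y(t)$ converges, then $x(t)$ converges to the same limit.
\end{lemma}

\begin{proof}
On $[t_i^k,t_i^{k+1})$, put $\theta_i(t)=1-\int_t^{t_i^{k+1}}l_{ii}\in[\delta,1]$ and define $y_i$ by
\[
\theta_i(t)y_i(t)=\theta_i(t_i^k)x_i(t_i^k)+\int_{t_i^k}^t\sum_ja_{ij}(\tau)x_j(\sigma_{ij}(\tau))\,d\tau .
\]
Integrating \eqref{eqDistributed} gives
\begin{equation}\label{eqConvex}
x_i(t)=\theta_i(t)y_i(t)+(1-\theta_i(t))x_i(t_i^k).
\end{equation}
Since $\theta_i$ tends to $1$ at the end of the interval, $y_i$ is continuous and agrees with $x_i$ at the update times. Differentiating its definition gives \eqref{eqTransformed} with $\gamma_i=1/\theta_i$. The last assertion follows from \eqref{eqConvex}, also when the final interval is infinite.
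\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Theorem~\ref{thmCert} shows that (a) implies (b). Given (b), Lemma~\ref{lemTransform} and Theorem~\ref{thmDelay} of the Appendix yield (c) and the location of the limit. Finally, \eqref{eqCentral} is the special case of \eqref{eqDistributed} with $T_k=t_i^k=kh$, $L(t)=L_{r_k\ell_k}$ on slot $k$, and no transmission delays. Both assumptions hold, with $S(T_k)=0$. Thus (c) implies (a).
\end{proof}

Since (c) does not involve $h$, property (a) is the same for all $h$ with $hl_{\max}<1$. The deterministic case reads as follows.

\begin{corollary}\label{corDet}
Let $L_1,\dots,L_m$ be Laplacians and $hl_{\max}<1$. Consider all $L(t)=\sum_rw_r(t)L_r$ with locally integrable $w_r\ge0$, and all updates and delays that satisfy Assumption~\ref{assUpdate}(i) and $\sup_TS(T)<\infty$. All solutions of \eqref{eqDistributed} converge if and only if $\{I-hL_r\}$ is LCP. The limit $x^*$ then satisfies $L_rx^*=0$ whenever $\int_0^\infty w_r=\infty$.
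\end{corollary}

\begin{proof}
Take $s_r=1$, and choose slots on which $\sum_r\int w_r\le1$. The synchronous algorithm has bounded $S(T)$, which gives the converse.
\end{proof}

The next corollary places no finiteness condition on the distribution of the weights.

\begin{corollary}\label{corBalanced}
Suppose that the matrices $W(p)=[\int_{T_p}^{T_{p+1}}a_{ij}]$ are $\mathcal F_{p+1}$-measurable with entries at most a constant $M_0$. Suppose that, for a constant $K$, each $\overline W(p)=\E\{W(p)|\mathcal F_p\}$ is the sum of a $K$-cut-balanced and a $K$-rooted matrix. Under Assumption~\ref{assUpdate}, the solution of \eqref{eqDistributed} almost surely converges to a limit $x^*$, and $x_i^*=x_j^*$ whenever $\int_0^\infty a_{ij}=\infty$.

If each $\overline W(p)$ is $K$-cut-balanced and there are no transmission delays, then Assumption~\ref{assUpdate}(i) alone is enough.
\end{corollary}

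\begin{proof}
The $K$-cut-balanced matrices form a polyhedral cone. So do the matrices that are $K$-rooted through a prescribed tree. Hence there are finitely many nonzero weight matrices $G^r$, each cut-balanced or with a spanning tree, such that $\overline W(p)=\sum_r\bar u_r(p)G^r$ with bounded $\bar u_r(p)\ge0$. Taking the coefficients of least Euclidean norm makes them $\mathcal F_p$-measurable.

Let mode $r$ consist of the single links of $G^r$, with their weights. For its link $\ell$ from $j$ to $i$, put on slot $p$
\[
w_{r\ell}(t)=\bar u_r(p)\,a_{ij}(t)/\overline W_{ij}(p),
\]
or zero if the denominator vanishes. Then $u_{r\ell}(p)\le M_0/G^r_{ij}$ and $\E\{u_{r\ell}(p)|\mathcal F_p\}=\bar u_r(p)$, and Assumption~\ref{assSwitch} holds almost surely.

We construct a certificate. Take $hl_{\max}<1$, and let $\theta$ be the smallest positive entry of the $A_{r\ell}$. The root carries $I$. Suppose that a node carries $\theta^kP$, where $P\ge I$ is a $0$--$1$ matrix with no column of ones. For an active $r$, let $P'\ge P$ be the $0$--$1$ pattern of $A_{r\ell}P$. The child carries
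\begin{itemize}
\item the zero matrix, if $P'=P$;
\item $\theta^{k+1}\one e_j^\top$, if some column $j$ of $P'$ equals $\one$;
\item $\theta^{k+1}P'$, otherwise.
\end{itemize}
The first two kinds of child are leaves. In the third the number of ones has grown, so the tree is finite.

Every active mode has a link with $P'\ne P$. If $G^r$ is cut-balanced, some link crosses the boundary of the support of a column of $P$, and therefore some link leads out of that support. If $G^r$ has a spanning tree with root $j$, some link leads out of the support of column $j$. By \eqref{eqValue} and induction from the leaves, $\phi$ is positive at every node with a nonzero matrix. Theorem~\ref{thmMain} now gives the first assertion, because a link of infinite total weight belongs to a persistent mode.

For the second assertion, let $q_j\le\infty$ be the first $q$ with $\int_{T_p}^{T_q}l_{jj}\ge1$. If $q_j$ is finite, agent $j$ updates between $T_p$ and $T_{q_j}$. We may therefore take
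\[
\beta_p=\sum_j\sum_{p\le k<q_j}\sum_iW_{ij}(k).
\]
Since $\{k<q_j\}\in\mathcal F_k$, cut-balance gives
\[
\E\{\beta_p|\mathcal F_p\}\le K\sum_j\E\Big\{\sum_{p\le k<q_j}\sum_iW_{ji}(k)\,\Big|\,\mathcal F_p\Big\}\le nK(1+nM_0).\qedhere
\]
\end{proof}

\begin{remark}
The spanning tree hypothesis of \cite{LLJC} corresponds to a zero cut-balanced part. The hypotheses of \cite{HT,MH} correspond to deterministic weights and a zero rooted part. Theorem~\ref{thmDelay} allows arbitrary time stamps, so the same conclusions hold for the protocol \eqref{eqTransformed} with continuous communication, delayed or not.
\end{remark}

In \cite{LLJC}, each agent may rescale its weights by a factor between two positive constants. On undirected graphs these constants can be removed, although the resulting weights need not be cut-balanced with any fixed ratio.

\begin{corollary}
Let $L$ be the symmetric Laplacian of a connected graph, and let $L(t)=\diag(\epsilon_i(t))L$ with locally integrable $\epsilon_i\ge0$. If Assumption~\ref{assUpdate}(i) holds and $\sup_TS(T)<\infty$, then \eqref{eqDistributed} converges. It reaches consensus if $\int_0^\infty\epsilon_i=\infty$ for all $i$.
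\end{corollary}

\begin{proof}
The matrix $I-he_ie_i^\top L$ lowers $x^\top Lx$ by $h(2-hl_{ii})[Lx]_i^2$. Since $(x^\top Lx)^{1/2}$ is a norm modulo $\one$, all trajectories of these matrices converge modulo $\one$ by \cite{EKN}. Their largest coordinate is monotone and bounded, so they converge. Apply Corollary~\ref{corDet}.
\end{proof}

Finally, we determine when the in-degree rule suffices for deterministic switching. Consider pairs $(x,\hat x)\in\mathbb R^{2n}$ of current and last broadcast values. Say that $L_r$ \emph{moves} agent $i$ if $[L_r]_{ii}>0$. Let $U_i$ be the map that replaces $\hat x_i$ by $x_i$. Let $C_r$ first apply $U_i$ for every agent moved by $L_r$, and then replace $x$ by $x-hL_r\hat x$. These maps are stochastic matrices.

\begin{theorem}\label{thmIndegree}
Let $hl_{\max}<1$, and suppose that there are no transmission delays. All solutions of \eqref{eqDistributed} converge, for all $L(t)=\sum_{r=1}^mw_r(t)L_r$ with locally integrable $w_r\ge0$ and all updates satisfying Assumption~\ref{assUpdate}(i), if and only if $\{C_1,\dots,C_m,U_1,\dots,U_n\}$ is LCP.
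\end{theorem}

\begin{proof}
\emph{Necessity.} The vectors from which all infinite products converge form an invariant subspace $\mathcal X$. A product applied to $(x,x)$ is a run of the algorithm. Indeed, give each factor an interval of length $h$, make its updates at the start of that interval, and take $L(t)=L_r$ for $C_r$ and $L(t)=0$ for $U_i$. Convergence of $x$ implies that of $\hat x$, so $\mathcal X$ contains every $(x,x)$.

If $L_r$ moves $j$, apply $C_r$ and then all $U_i$, $i\ne j$, to $(e_j,e_j)$. The result has $x-\hat x=-h[L_r]_{jj}e_j$, so $(e_j,0)\in\mathcal X$. If no $L_r$ moves $j$, each matrix either fixes $(e_j,0)$ or sends it to $(e_j,e_j)$, and again $(e_j,0)\in\mathcal X$. Hence $\mathcal X=\mathbb R^{2n}$.

\emph{Sufficiency.} By Theorem~\ref{thmCert}, the Laplacians $(I-C_r)/h$ and $(I-U_i)/h$, each taken as a mode, have a certificate. In $(I-C_r)/h$, a link of $L_r$ from $j$ to $i$ has receiver $x_i$. Its sender is $x_j$ if $L_r$ moves $j$, and $\hat x_j$ otherwise. For each moved $j$ there is also a link of weight $1/h$ from $x_j$ to $\hat x_j$.

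Take $y$ from Lemma~\ref{lemTransform}, so that $\hat x_j(t)$ is the value of $y_j$ at the last update of $j$. Between updates, $(y,\hat x)$ solves \eqref{eqTransformed} for the Laplacian $\sum_rw_r(t)(I-C_r)/h$. Here the links with sender $x_j$ are stamped with the last update time of $j$, and the other links with $t$. The former links have total weight at most a constant times $l_{jj}(t)$. Thus the stale weight is bounded.

It remains to remove the jumps of $\hat x$. Number the updates of the network in time order. At the $\nu$th update, made by agent $j$, insert a pause of length $\nu h$ in which only $(I-U_j)/h$ acts, without delay. Let $\Delta$ be the required jump of $\hat x_j$. With the constant input $f=\Delta/(h(e^\nu-1))$, the equation
\[
\dot{\hat x}_j=(y_j-\hat x_j)/h+f
\]
carries $\hat x_j$ exactly to $y_j$. Use the end of the pause as the stamp of this update. Since $y$ is bounded by Lemma~\ref{lemCompare} and $\sum_\nu\nu/(e^\nu-1)<\infty$, the input is integrable. Theorem~\ref{thmDelay} shows that $y$ converges, and hence so does $x$.
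\end{proof}

\section{An Example}\label{secEx}

Take three agents and three topologies with unit weights. In $L_1$, agent 1 receives from agent 2. In $L_2$, agent 2 receives from agent 1. In $L_3$, both receive from the leader, agent 3, whose constant state we take to be $0$.

For $h<1$, the matrix $I-hL_3$ multiplies $(x_1,x_2)$ by $1-h$. Each of the other two moves the state by $h|x_1-x_2|$ and multiplies $|x_1-x_2|$ by $1-h$. Hence the family is LCP. Under the conditions of Corollary~\ref{corDet}, the agents reach the leader whenever $\int_0^\infty w_3=\infty$.

Now use the in-degree rule alone, starting from $x=(1,1,0)^\top$. Phase $k=1,2,\dots$ has length $2^{k-1}$, and $w_3=2^{-k}$ during it. One follower is slow: it receives only from the leader, and updates only at the start of the phase. The other is fast: it also receives from the slow follower with weight $1-2^{-k}$, and updates at intervals of $1/2$. The roles are exchanged after each phase.

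For both followers, every update interval equals $1/(2l_{ii})$. The weights are bounded, and an agent changes them only at its own updates. Let $\xi_k$ be the state of the slow follower at the start of phase $k$. It falls to $\xi_k/2$ during the phase. Meanwhile the fast follower performs $2^k$ steps $x\mapsto(x+(1-2^{-k})\xi_k)/2$, so
\[
\xi_{k+1}\ge(1-2^{-2^k})(1-2^{-k})\,\xi_k .
\]
Thus $\inf_k\xi_k>0$, and the followers oscillate forever. The stale weight is unbounded here, which shows that Assumption~\ref{assUpdate}(ii) cannot be omitted. Nor can $\delta=0$ be allowed in Assumption~\ref{assUpdate}(i): two agents coupled with unit weights and updating at the integers exchange their states forever.

The same topologies show why (a) in Theorem~\ref{thmMain} involves adaptive schedulers. Replace $L_3$ by a mode whose two outcomes are its two links. The mean matrices are still LCP. After the $k$th use of this mode, a scheduler can let the follower that moved receive from the other one for $k$ steps. Over this cycle, $\min\{x_1,x_2\}$ is multiplied by at least $1-(1-h)^k$. It stays bounded away from zero, so the steps toward the leader do not vanish and \eqref{eqCentral} does not converge.

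\section{Conclusion}\label{secCon}

For finitely many random modes, the distributed structure-based algorithm converges under all adaptive switching exactly when the centralized one does, provided that the integrated in-degree stays uniformly below one and the stale weight is bounded in conditional mean. This gives a precise form to the view of \cite{LLJC} that such algorithms are governed by a discrete system. Without the second condition, and for deterministic switching without transmission delays, the governing discrete system has $2n$ states. We have not estimated the convergence rate, and we do not know whether the equivalence extends to arbitrary infinite families of modes.

\section*{Appendix: Delayed consensus analysis}

We study the system
\begin{equation}\label{eqDelay}
\dot y_i(t)=\gamma_i(t)\sum_ja_{ij}(t)\big[y_j(\sigma_{ij}(t))-y_i(t)\big]+f_i(t),
\end{equation}
where $1\le\gamma_i(t)\le\Gamma$ for a constant $\Gamma$, the stamps $\sigma_{ij}(t)\in[0,t]$ are measurable, and $\int_0^\infty\|f\|<\infty$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

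\subsection{Preliminaries}

Put $\chi^p_{ij}(t)=\ind{\sigma_{ij}(t)\ge T_p}$. Replacing all data older than $T_p$ by zero gives
\begin{equation}\label{eqCut}
\dot z_i(t)=\gamma_i(t)\sum_ja_{ij}(t)\big[\chi_{ij}^p(t)z_j(\sigma_{ij}(t))-z_i(t)\big],\qquad t\ge T_p .
\end{equation}
This linear Volterra equation has a unique solution for each initial value and each locally integrable input. Let $Z(t,p)$ be its matrix solution with $Z(T_p,p)=I$. A \emph{$p$-supersolution} satisfies \eqref{eqCut} with $\ge$ in place of equality.

\begin{lemma}\label{lemCompare}
We have $Z(t,p)\ge0$, and every $p$-supersolution satisfies $z(t)\ge Z(t,p)z(T_p)$. Solutions of \eqref{eqDelay} are bounded.
\end{lemma}

\begin{proof}
Let $z$ be a $p$-supersolution with $z(T_p)\ge0$, and let $\zeta(t)$ be the largest negative part of its entries on $[T_p,t]$. An integrating factor gives
\[
\zeta(t)\le\Gamma\int_{T_p}^t\tr L(\tau)\,\zeta(\tau)\,d\tau,
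\]
so $\zeta=0$ by Gronwall's inequality. Linearity yields the first two assertions. For the last, apply them to the $0$-supersolutions $(\|y(0)\|+\int_0^t\|f\|)\one\pm y(t)$.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thmDelay}
Suppose that $hl_{\max}\le1$, that a certificate exists, and that Assumptions~\ref{assSwitch} and~\ref{assUpdate}(ii) hold. Then, almost surely, every solution of \eqref{eqDelay} converges to a point of $N_{J_\infty}$.
\end{theorem}

The first step is a pathwise estimate, which lets the delayed system imitate one move in the certificate. Write $a^{r\ell}_{ij}$ for the weights of $L_{r\ell}$, and let $a>0$ be a lower bound for those that are positive.

Fix $R>0$. Given a matrix $V\ge0$ and a slot $p$, let $q\le\infty$ be the first index such that
\[
\sum_{p\le k<q}\ \sum_{r\text{ active at }V}\ \sum_\ell u_{r\ell}(k)\ge R,
\]
with $T_\infty=\infty$. We abbreviate this triple summation by $\sum^*$. Then $\sum^*u_{r\ell}(k)\le R+M$, and $\{k<q\}\in\mathcal F_k$. Inactive modes may have arbitrarily large weight before $T_q$.

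\begin{lemma}\label{lemMove}
For all $R,\beta>0$ there is a deterministic $c\in(0,1]$, independent of $p$ and $V$, with the following properties. If $S(T_p)\le\beta$, then
\begin{equation}\label{eqStay}
Z(t,p)V\ge cV\qquad\text{for }T_p\le t<T_q .
\end{equation}
Moreover, there are numbers $0\le u'_{r\ell}(k)\le u_{r\ell}(k)$ with $\sum^*(u_{r\ell}(k)-u'_{r\ell}(k))\le\beta/a$ such that, for all $t\ge T_p$,
\begin{equation}\label{eqMove}
Z(t,p)V\ge c\,{\sum}^*\ind{T_{k+1}\le t}\frac{u'_{r\ell}(k)}{R+M}\,Z(t,k+1)A_{r\ell}V .
\end{equation}
\end{lemma}

\begin{proof}
Let $b(t)=\sum_{i,j}a_{ij}(t)(1-\chi^p_{ij}(t))$, so that $\int_{T_p}^\infty b\le\beta$. Put $w'_{r\ell}(t)=w_{r\ell}(t)$ if $\chi^p_{ij}(t)=1$ on every link of $L_{r\ell}$, and $w'_{r\ell}(t)=0$ otherwise. Then $\sum_{r,\ell}(w_{r\ell}-w'_{r\ell})\le b/a$. Let $u'_{r\ell}(k)$ be the integral of $w'_{r\ell}$ over slot $k$, and define
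\[
\lambda(t)=\frac\Gamma h\int_{T_p}^t\Big(\frac{b(\tau)}a+\sum_{r\text{ active}}\sum_\ell w_{r\ell}(\tau)\Big)d\tau .
\]
On $[T_p,T_q)$ we have $\lambda\le\lambda_0:=\Gamma(\beta/a+R+M)/h$.

Insert $z=e^{-\lambda}v$ in \eqref{eqCut}, where $v$ is a column of $V$. Since $\lambda$ is nondecreasing, the right side minus the left side is at least $e^{-\lambda(t)}$ times
\begin{equation}\label{eqSlack}
\dot\lambda v_i+\gamma_i\sum_{r,\ell}w_{r\ell}\sum_ja_{ij}^{r\ell}(\chi^p_{ij}v_j-v_i).
\end{equation}
If $r$ is inactive, then $L_{r\ell}v=0$. The inner sum is therefore $-\sum_ja^{r\ell}_{ij}(1-\chi^p_{ij})v_j$, and on each link of $L_{r\ell}$ we have
\[
av_j\le[L_{r\ell}]_{ii}v_i\le v_i/h .
\]
The inactive modes thus contribute at least $-\Gamma bv_i/(ha)$, which the first term of $\dot\lambda$ cancels. An active pair $(r,\ell)$ contributes, together with its term of $\dot\lambda$,
\[
w_{r\ell}\Big[\gamma_i\sum_ja^{r\ell}_{ij}\chi^p_{ij}v_j+\Big(\frac\Gamma h-\gamma_i[L_{r\ell}]_{ii}\Big)v_i\Big]\ge\frac{w'_{r\ell}}h[A_{r\ell}v]_i .
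\]
Hence $D(t)=Z(t,p)V-e^{-\lambda(t)}V$ vanishes at $T_p$ and is a supersolution of \eqref{eqCut} with the added input
\[
F(t)=\frac{e^{-\lambda(t)}}h\sum_{r\text{ active}}\sum_\ell w'_{r\ell}(t)A_{r\ell}V\ge0 .
\]
Lemma~\ref{lemCompare} gives $D\ge0$, which proves \eqref{eqStay}.

Let $D_k\ge0$ solve \eqref{eqCut} with zero initial value and with the input $F$ restricted to slot $k$. By Lemma~\ref{lemCompare}, $D\ge\sum_kD_k$. The integral of $\gamma_il_{ii}$ over a slot is at most $\Gamma M/h$, so
\[
D_k(T_{k+1})\ge e^{-\Gamma M/h}\int_{T_k}^{T_{k+1}}F(\tau)\,d\tau .
\]
After $T_{k+1}$, $D_k$ is a $(k+1)$-supersolution, so $D_k(t)\ge Z(t,k+1)D_k(T_{k+1})$. Summing over $p\le k<q$ and using $\lambda\le\lambda_0$ proves \eqref{eqMove}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmDelay}]
Let $\kappa(\alpha)$ be the height of node $\alpha$ in the certificate, with leaves of height $1$. Put $\epsilon=\phi(o)/(4\kappa(o))$. Choose $\beta$, and then $R$, so that
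\[
\frac B\beta\le\epsilon,\qquad\frac M{R+M}\le\epsilon,\qquad\frac\beta{a(R+M)}\le\epsilon .
\]
For a node $\alpha$ and a slot $p$, use $q$ and $\sum^*$ with $V=V_\alpha$, and set $\omega=1-\sum^*u_{r\ell}(k)/(R+M)\ge0$. Define from the leaves upward
\begin{equation}\label{eqPsi}
\psi_\alpha(p)=\ind{\beta_p\le\beta}\Big[{\sum}^*\frac{u_{r\ell}(k)}{R+M}\psi_{\alpha r\ell}(k+1)+\ind{q=\infty}\,\omega\,\mu(V_\alpha)\Big].
\end{equation}
At a leaf, the sum is empty and $q=\infty$. These random variables lie in $[0,1]$ and are $\mathcal F_\infty$-measurable.

\emph{Step 1: a conditional lower bound.} We show by induction on the height that
\begin{equation}\label{eqMean}
\E\{\psi_\alpha(p)|\mathcal F_p\}\ge\phi(\alpha)-2\kappa(\alpha)\epsilon .
\end{equation}
Removing the first indicator from \eqref{eqPsi} raises the conditional mean by at most $\epsilon$, by Markov's inequality. The same holds for the second, since $\omega\le M/(R+M)$ when $q<\infty$.

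In the term of slot $k$, condition first on $\mathcal F_{k+1}$. By induction, we may replace $\psi_{\alpha r\ell}(k+1)$ by $\phi(\alpha r\ell)$, at a total cost of at most $2(\kappa(\alpha)-1)\epsilon$. Next condition on $\mathcal F_k$. Assumption~\ref{assSwitch} and \eqref{eqValue} give
\[
\E\Big\{\sum_\ell u_{r\ell}(k)\phi(\alpha r\ell)\Big|\mathcal F_k\Big\}\ge\phi(\alpha)\E\Big\{\sum_\ell u_{r\ell}(k)\Big|\mathcal F_k\Big\}.
\]
Also $\mu(V_\alpha)\ge\phi(\alpha)$, and the coefficients in \eqref{eqPsi}, including $\omega$, sum to one. This proves \eqref{eqMean}.

At the root we obtain $\E\{\psi_o(p)|\mathcal F_p\}\ge\phi(o)/2$. L\'evy's theorem, applied to $\sup_{p\ge p_0}\psi_o(p)$ for each $p_0$, shows that almost surely
\begin{equation}\label{eqOften}
\limsup_{p\to\infty}\psi_o(p)\ge\phi(o)/2 .
\end{equation}
From now on, fix a sample point at which \eqref{eqOften} holds and all $\beta_p$ are finite.

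\emph{Step 2: a lower bound for $Z$.} We construct matrices $Q_\alpha(p)\ge0$, of norm at most one and with columns in $N_{J_\infty}$, such that
\begin{equation}\label{eqQ}
\mu(Q_\alpha(p))\ge\psi_\alpha(p)-\kappa(\alpha)\epsilon,\qquad
\liminf_{t\to\infty}Z(t,p)V_\alpha\ge(c/2)^{\kappa(\alpha)}Q_\alpha(p).
\end{equation}
If $\beta_p>\beta$, take zero. Otherwise take $u'$ from Lemma~\ref{lemMove}, and define inductively
\[
Q_\alpha(p)={\sum}^*\frac{u'_{r\ell}(k)}{R+M}Q_{\alpha r\ell}(k+1)+\ind{q=\infty}\,\omega V_\alpha .
\]
If $q=\infty$, no active mode is persistent, so the columns of $V_\alpha$ lie in $N_{J_\infty}$. Hence those of $Q_\alpha(p)$ always do. The first inequality in \eqref{eqQ} holds because $\mu$ is superadditive and replacing $u$ by $u'$ costs at most $\epsilon$. For the second, use \eqref{eqMove}, the inequality $A_{r\ell}V_\alpha\ge V_{\alpha r\ell}$ and Fatou's lemma. When $q=\infty$, average the result with \eqref{eqStay}.

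Put $c_*=(c/2)^{\kappa(o)}\phi(o)/8$. Since $V_o\le I$, \eqref{eqOften} and \eqref{eqQ} show that for infinitely many $p$ there is $Q\ge0$ with columns in $N_{J_\infty}$ and
\begin{equation}\label{eqFinal}
\mu(Q)\ge c_*,\qquad\liminf_{t\to\infty}Z(t,p)\ge Q .
\end{equation}

\emph{Step 3: contraction.} For $v\in N_{J_\infty}$, let $\rho(v)=\limsup_{t\to\infty}\|y(t)-v\|$, which is finite. Fix $\eta>0$ and put
\[
z^\pm(t)=(\rho(v)+\eta)\one\pm(y(t)-v).
\]
These functions solve \eqref{eqDelay} with the inputs $\pm(f_i-\gamma_i[L(t)v]_i)$. The inputs are integrable, because only nonpersistent modes contribute to $L(t)v$.

Choose $p_0$ such that $z^\pm\ge0$ from $T_{p_0}$ on. The values from before $T_{p_0}$ are bounded, and are used afterwards with finite total weight $S(T_{p_0})$. Hence there is an integrable function $g\ge0$ such that
\[
z^\pm(t)+\Big(\int_{T_p}^tg\Big)\one
\]
are $p$-supersolutions for every $p\ge p_0$. Choose such a $p$ for which \eqref{eqFinal} holds and $\int_{T_p}^\infty g\le\eta$. Lemma~\ref{lemCompare} gives
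\[
\liminf_{t\to\infty}z^\pm(t)\ge Qz^\pm(T_p)-\eta\one .
\]
For $v'=v+Q(y(T_p)-v)\in N_{J_\infty}$, these two inequalities imply
\[
\rho(v')\le(1-c_*)(\rho(v)+\eta)+\eta .
\]
Since $v$ and $\eta$ were arbitrary, the infimum of $\rho$ over $N_{J_\infty}$ is zero. Therefore $y(t)$ is Cauchy as $t\to\infty$, and its limit lies in $N_{J_\infty}$.
\end{proof}

\end{document}
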